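# Phase transitions and departure statistics of fork–join networks with two bottlenecks: universal cumulants and generalized BRAVO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The departure cumulants of the $M/M/1/K$ queue oscillate near the critical load, and it has been conjectured that other boundary-driven systems do the same. We study fork–join networks of single exponential servers with finite buffers, which include production lines and totally asymmetric exclusion processes with site-dependent rates. Suppose that two bottlenecks are far apart and that each keeps the flow below the capacity of the remaining network by a fixed factor. We prove that in the critical window every rescaled cumulant converges to an explicit function, uniformly in the size, topology and rates of the network. The limit depends only on the rescaled load and on the Fano factors of the two phases. If these factors agree, it is the limit for the $M/M/1/K$ queue up to a change of scale. Without any assumption on bottlenecks, we also bound the Fano factor from both sides by the response of the mean flow and prove that the first three cumulants satisfy $c_1c_3\le c_2^2$.

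## 1. Introduction

The statistics of the current are known for very few driven systems near a phase transition. The main example is the open totally asymmetric exclusion process (TASEP). Derrida, Evans and Mallick [1] found that its current variance drops by the factor $2/3$ on the first-order line. Lazarescu and Mallick [2] computed further cumulants on this line and found growth of order $L^{k-2}$ for the $k$th cumulant on $L$ sites; see [3, 4] for partial asymmetry. These calculations rest on integrability. For other models, domain-wall theory [5] provides a heuristic picture.

In queueing theory the same factor is known as the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs). Nazarathy and Weiss [6] proved it for the $M/M/1/K$ queue, and versions for other single queues were conjectured or proved in [7–9]. Bruderer [10] computed the third cumulant of the $M/M/1/K$ queue and observed that it oscillates near the critical load. He conjectured that higher cumulants oscillate as well, and that this generalized BRAVO effect may extend to other boundary-driven systems.

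We show in this paper that it extends to a large class of systems for which no exact solution is available. We consider fork–join networks of exponential servers in which the control of the flow passes from one bottleneck to a distant one, the rest of the network being faster by a fixed factor. Theorem 2 gives the limit of every cumulant throughout the critical window. In particular, the Fano factor at balance is $(D_a+D_b)/3$, where $D_a$ and $D_b$ are the Fano factors of the two phases. Theorem 1 gives inequalities at finite size, which imply a BRAVO effect in every network of the class with at least two stations.

The proof represents departure times as longest paths in a random environment [11]. The picture of a path that switches between two attracting lines goes back to Krug and Tang [12]. Elboim and Schmid [13] used a Brownian version of it to find the order of the TASEP mixing time on the first-order line. Our paths live on an arbitrary graph, so neither planarity nor exact formulas can be used. Moreover, cumulants are defined by taking time to infinity first, so a diffusion limit alone does not determine them. We prove a uniform loss of memory that allows the two limits to be exchanged at every order.

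## 2. Characterizing queueing networks

### 2.1. Steady-state flows and counting statistics

A *network* is a finite, strongly connected directed graph of stations. Each edge $e$ carries an integer $d_e\ge0$, and every cycle has a positive total. Let $Q_j(t)$ count the services completed by station $j$. The station is active if
$$Q_j<Q_i+d_e\qquad\text{for every edge } e=(i\to j),$$
and it then completes a service at rate $\mu_j=1/m_j$. Such systems are called fork–join networks, or stochastic event graphs [11].

A buffer of size $K$ between $i$ and $j$ consists of an edge $i\to j$ with $d_e=0$ and an edge $j\to i$ with $d_e=K$. Two stations and one buffer form the $M/M/1/K$ queue. A line of stations with unit buffers is the open TASEP.

Modulo constant vectors, $Q$ is a Markov chain on the finite set $\{Q_j\le Q_i+d_e\text{ for all }e\}$. It is irreducible, because any state $Q'\ge Q$ can be reached by performing the missing services in their order of precedence. Fix a station $a$ and split the generator as $\mathbf M^{(0)}+\mathbf M^{(1)}$, where $\mathbf M^{(1)}$ contains the completions at $a$. Then
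$$\omega(\xi)=\lim_{t\to\infty}t^{-1}\log \mathbb E\, e^{\xi Q_a(t)}$$
is the Perron eigenvalue of $\mathbf M^{(0)}+e^\xi\mathbf M^{(1)}$. It does not depend on $a$. The reduced cumulants are $c_k=\omega^{(k)}(0)$, the flow is $c_1$, and the Fano factor is $D=c_2/c_1$.

### 2.2. Passage times

Represent job $n\in\mathbb Z$ of station $i$ by a vertex $i_n$ of *level* $n$. Draw the arcs $i_n\to i_{n+1}$, and $i_n\to j_{n+d_e}$ for each edge $e=(i\to j)$. This graph is acyclic, and we write $p\preceq q$ if there is a path from $p$ to $q$. The vertices carry independent exponential weights $w_v$, of mean $m_i$ at station $i$.

The weight of a path is the sum over its vertices, omitting the last one. For $p\preceq q$ let $T(p,q)$ be the largest weight of a path from $p$ to $q$. A maximizing path is a *geodesic*. Since $T(p,q)$ involves only the vertices $p\preceq v\prec q$, the passage times between successive members of an increasing chain are independent.

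Put $T_n=T(a_0,a_n)$, and let $\kappa_k$ denote the $k$th cumulant.

**Lemma 1.** *There is a function $\psi$, analytic near $0$, such that $\kappa_k(T_n)/n\to\psi^{(k)}(0)$ for all $k$ and*
$$\psi(-\omega(\xi))=-\xi. \tag{1}$$

*Proof.* Start the network with all jobs completed except those $v\succeq a_0$. Then job $a_n$ is completed at time $T_n+w_{a_n}$. Observed at the completions of $a$, the network is a Markov renewal process with transform $\mathbf P(s)=(-s-\mathbf M^{(0)})^{-1}\mathbf M^{(1)}$.

From any state, with positive probability, the other stations do all the work they can before $a$ completes a service. This always leads to the same state. Hence $1$ is a simple and strictly dominant eigenvalue of $\mathbf P(0)$. Let $e^{\psi(s)}$ be its analytic continuation. Then $n^{-1}\log\mathbb E e^{sT_n}\to\psi(s)$ uniformly on a complex disc, and all derivatives converge. Finally, the right Perron vector of $\mathbf M^{(0)}+e^\xi\mathbf M^{(1)}$ is a positive eigenvector of $\mathbf P(-\omega(\xi))$ with eigenvalue $e^{-\xi}$. ∎

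Write $\tau=\psi'(0)$. Differentiating (1) gives
$$c_1=\frac1\tau,\qquad c_2=\frac{\psi''(0)}{\tau^3},\qquad c_3=\frac{3\psi''(0)^2-\tau\psi'''(0)}{\tau^5}. \tag{2}$$

By superadditivity, $\tau=\lim \mathbb ET_n/n=\sup \mathbb ET_n/n$. This also defines $\tau$, independently of $a$, when some $m_i$ vanish. A station with $m_i=0$ is *instantaneous*. It can be removed by composing its incoming and outgoing edges, which leaves the passage times between other stations unchanged.

### 2.3. Bounds valid for every network

Define the *share* of station $i$ by $\theta_i=\partial\log c_1/\partial\log\mu_i$, and its utilization by $u_i=c_1/\mu_i$. The function $\tau$ is convex, nondecreasing and homogeneous of degree one in the $m_i$. It also satisfies $m_i\le\tau\le m_i+\tau|_{m_i=0}$. Therefore
$$\sum_i\theta_i=1,\qquad 0\le 1-\frac{\tau|_{m_i=0}}{\tau}\le\theta_i\le u_i\le1. \tag{3}$$

**Theorem 1.** *Every network of Section 2.1 satisfies*
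$$\sum_i\theta_i^2\ \le\ D\ \le\ \frac12\sum_i\theta_i(\theta_i+u_i)\ \le\ \frac12\Big(1+\sum_i\theta_i^2\Big) \tag{4}$$
*and*
$$c_1c_3\le c_2^2. \tag{5}$$

Thus $1-D$ equals $1-\sum_i\theta_i^2$ up to a factor of two: the variance is reduced exactly when the control of the flow is shared. If there are at least two stations and $\mu_a$ increases from $0$ to $\infty$, then (3) shows that $\theta_a$ passes from $1$ to $0$. So $D$ starts at the Poisson value $1$ and is at most $3/4$ when $\theta_a=1/2$.

The lower bound in (4) is a fluctuation–response inequality of Cramér–Rao type [14]. For the upper bound we use an orthogonal expansion, as in [15]. The proof of (5) adapts to exponential weights the convexity argument of Chen [16] for Gaussian vectors; see also [17].

*Proof.* Write $w_v=m_ve_v$ with unit exponentials $e_v$. Let $I_v$ indicate that $w_v$ is counted by the almost surely unique geodesic for $T_n$, and put $\chi_v=\mathbb E[w_vI_v]$.

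Expand $T_n$ in products of orthonormal Laguerre polynomials, with coefficients $t_\alpha$. Up to sign, the coefficients of degree one are $\mathrm{Cov}(T_n,e_v)=\mathbb E[e_v\partial_{e_v}T_n]=\chi_v$. The Laguerre Dirichlet form gives
$$\sum_\alpha|\alpha|t_\alpha^2=\sum_v\mathbb E[e_v(\partial_{e_v}T_n)^2]=\sum_vm_v\chi_v .$$
Hence
$$\sum_v\chi_v^2\le \mathrm{Var}\,T_n\le\frac12\sum_v(\chi_v^2+m_v\chi_v). \tag{6}$$

Choose $R$ large, depending on the network. If $w_{a_j}$ exceeds the sum of all other weights within $R$ levels, then every geodesic traversing these levels visits $a_j$. These events have positive probability and are independent for distant $j$. Between two such vertices a geodesic does not depend on its endpoints. So $\chi_{i_j}$ converges as $\min(j,n-j)\to\infty$. Since $\sum_j\chi_{i_j}=m_i\partial_{m_i}\mathbb ET_n$, convexity identifies the limit as $m_i\partial_{m_i}\tau=\theta_i\tau$. Dividing (6) by $n\tau^2$ proves (4).

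For (5), order the vertices arbitrarily and put
$$\varphi_v(x)=m_v\,\mathbb E\big[I_v\mid (e_{v'})_{v'<v},\ e_v>x\big],\qquad \phi_v=\varphi_v(e_v).$$
The $v$th martingale difference of $T_n$ is $\int_0^{e_v}\varphi_v\,dx-\varphi_v(e_v)$. This is a compensated single jump, of variance $\mathbb E\int_0^{e_v}\varphi_v^2\,dx=\mathbb E\phi_v^2$. Also $\mathbb E\phi_v=\chi_v$. Thus
$$\kappa_1(T_n)=\sum_v\mathbb E\phi_v,\qquad \kappa_2(T_n)=\sum_v\mathbb E\phi_v^2 .$$

For small $s>0$ make the triangular change of variables $\tilde e_v=\int_0^{e_v}(1-s\varphi_v(x))^{-1}dx$. Jensen's inequality gives
$$\log\mathbb Ee^{sT_n}\ge s\,\mathbb ET_n(\tilde e)-\sum_v\mathbb E(\tilde e_v-e_v)-\sum_v\mathbb E\log(1-s\phi_v).$$
Now $T_n(\tilde e)\ge\sum_v m_vI_v\tilde e_v$, and
$$s\,\mathbb E[m_vI_v\tilde e_v]=\mathbb E\frac{s\phi_v}{1-s\phi_v}=\mathbb E(\tilde e_v-e_v).$$
Therefore $\log\mathbb Ee^{sT_n}\ge-\sum_v\mathbb E\log(1-s\phi_v)$. The two sides agree to second order in $s$, so $\kappa_3(T_n)\ge2\sum_v\mathbb E\phi_v^3$. The Cauchy–Schwarz inequality gives $\kappa_1\kappa_3\ge2\kappa_2^2$. By Lemma 1 and (2), this implies (5). ∎

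## 3. Properties of networks with two bottlenecks

### 3.1. Effective waiting space and load

Mark two stations $a$ and $b$. We compare the network with three simpler ones.

| Instantaneous stations | Passage time | Flow | Fano factor |
|---|---|---|---|
| $b$ | $T^a$ | $J_a=1/\tau_a$ | $D_a$ |
| $a$ | $T^b$ | $J_b=1/\tau_b$ | $D_b$ |
| $a$ and $b$ | $T^0$ | $J_0=1/\tau_0\in(0,\infty]$ | not needed |

The first two describe the phases controlled by $a$ and by $b$. We assume that both stations are bottlenecks, in the sense that for some $\gamma\in(0,1)$
$$\max(J_a,J_b)\le(1-\gamma)J_0. \tag{7}$$
By (3) and (4), this implies $\gamma^2\le D_a,D_b\le1$.

Let $\ell(i,j)$ be the least total of the $d_e$ along a closed walk through $i$ and $j$. This is a metric, and we put $\ell=\ell(a,b)$. For a line of stations, $\ell$ is the total buffer space between $a$ and $b$.

The *effective waiting space* is $K=K_{ab}+K_{ba}$, where
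$$K_{ab}=\min_n\big\{n-J_b\,\mathbb ET^0(a_0,b_n)\big\},\qquad K_{ba}=\min_n\big\{n-J_b\,\mathbb ET^0(b_0,a_n)\big\}.$$
The minima run over those $n$ for which a path exists. Concatenating two paths gives
$$J_b\big[\mathbb ET^0(a_0,b_n)+\mathbb ET^0(b_0,a_{n'})\big]\le(1-\gamma)(n+n'). \tag{8}$$
Hence the minima are attained, say at $n_{ab}$ and $n_{ba}$, and
$$\gamma\ell\le\gamma(n_{ab}+n_{ba})\le K\le\ell. \tag{9}$$
Note that $K$ does not depend on $\mu_a$, which we regard as the load. We measure the load on the scale
$$h=K\log(J_a/J_b).$$
For the $M/M/1/K$ queue, $K$ is the actual waiting space, $h=K\log(\mu_a/\mu_b)$ and $D_a=D_b=1$.

### 3.2. Cumulants of the departure process

Put $\sigma=D_a+D_b$ and $G(y)=\sqrt y\coth\sqrt y$. Let $y(\xi)$ be the analytic solution of
$$y+\xi G(y)=\frac{(h+D_a\xi)(h-D_b\xi)}{\sigma^2},\qquad y(0)=\frac{h^2}{\sigma^2}. \tag{10}$$
Define
$$\Omega(\xi)=\frac\xi2\big[h-\sigma G(y(\xi))\big],\qquad F_k(h;D_a,D_b)=\Omega^{(k)}(0). \tag{11}$$

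**Theorem 2.** *Fix $\gamma\in(0,1)$, $H<\infty$ and $k\ge1$. As $\ell\to\infty$,*
$$\frac{c_k}{J_b}=\delta_{k1}+K^{k-2}\big[F_k(h;D_a,D_b)+o(1)\big],$$
*uniformly over all networks of Section 2.1 that satisfy (7) and $|h|\le H$.*

The proof is given in Section 4. It also shows that $D_a$ changes only by $o(1)$ as the load sweeps the window $|h|\le H$. The functions $F_k$ are therefore the limiting curves of the cumulants against the load.

With $x=h/\sigma$, the limiting Fano factor is
$$F_2=\frac12\Big(\coth x-\frac{x}{\sinh^2x}\Big)\big(\sigma\coth x+D_b-D_a\big).$$
At $h=0$, with $P=D_aD_b/\sigma^2\le1/4$, the Appendix gives
$$F_2=\frac\sigma3,\qquad F_3=-\sigma\Big(\frac4{15}-P\Big)<0,\qquad F_4=\frac{4\sigma}5\Big(\frac{16}{63}-P\Big)>0. \tag{12}$$
The first value has the form that Nazarathy [7] proposed for a single queue with general interarrival and service times. Here each of the two input processes is replaced by an entire interacting phase.

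For $k\ge2$ there is a reciprocal symmetry $F_k(h;D_a,D_b)=F_k(-h;D_b,D_a)$, even if the network has no symmetry. Moreover,
$$F_k-\delta_{k2}D_b\sim-k\Big(\frac{2D_b}{\sigma}\Big)^{k-1}h\,e^{-2h/\sigma}\qquad(h\to+\infty). \tag{13}$$

These formulas describe the generalized BRAVO effect. The Fano factor falls below its values in both phases. Every cumulant of order $k\ge3$ is non-monotonic in the load and reaches the order $K^{k-2}$. The fourth cumulant changes sign at least twice. Finally,
$$F_k(h;D,D)=D\,F_k(h/D;1,1),$$
so for equal Fano factors the network reproduces every oscillation of the limiting $M/M/1/K$ curves.

### 3.3. Exclusion processes and production lines

For the open TASEP with entry and exit rates $\alpha,\beta<1/2$, one has $J_a\to\alpha(1-\alpha)$, $J_b\to\beta(1-\beta)$ and $J_0\ge1/4$ [18]. Theorem 2 thus applies at every point of the first-order line $\alpha=\beta<1/2$. There $D_a=D_b$, and (12) reduces to $D_a$ times the constants $2/3$, $-1/30$ and $2/315$ found in [2].

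Now take any line with arbitrary buffer sizes. Suppose that two stations, in any positions, have rates at most $(1-\gamma)/4$, and that all other rates are at least $1$. Larger rates and buffers increase the flow, so comparison with the TASEP gives $J_0\ge1/4$, and (7) holds. This covers disordered exclusion processes with two slow bonds, and models with several particles per site.

## 4. Proof of the scaling law

By compactness, it suffices to treat a sequence of networks with $\ell\to\infty$ along which $h$, $D_a$ and $D_b$ converge. In limiting formulas these letters denote the limits. Choose the unit of time so that $\tau_b=1$. For large $K$,
$$|\tau_a-1|\le\gamma/8,\qquad\tau_0\le1-\gamma,\qquad \max_i m_i\le2,\qquad m_a\ge\tau_a-\tau_0\ge\gamma/2.$$

Constants $c,C>0$ are uniform along the sequence, and "whp" means with probability tending to one. Put $N=\lfloor K^2\rfloor$ and $g=(\log K)^2$. The vertices $a_n$ and $b_n$ are called *marked*. We abbreviate $T^a(i,j)=T^a(a_i,a_j)$. The statements about $T^a$ in Sections 4.1 and 4.2 have counterparts for $T^b$ with the same proofs.

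### 4.1. Concentration and gaps

Let $X$ be a maximum of finitely many sums of distinct weights. Write $w_v=m_v|Z_v|^2/2$ with standard planar Gaussian vectors $Z_v$. Then $\sqrt X$ is a $1$-Lipschitz function of $(Z_v)$. Such a function has variance at most $1$ and deviates from its mean by $u$ with probability at most $2e^{-u^2/2}$ [19]. Hence $\zeta=\sqrt X-\sqrt{\mathbb EX}$ satisfies
$$\mathbb P(|\zeta|\ge u)\le4e^{-u^2/4},\qquad |X-\mathbb EX|\le\eta\,\mathbb EX+(1+1/\eta)\zeta^2\quad(\eta>0). \tag{14}$$
It follows that, for $\nu\ge1$, $0<\eta\le1$ and $s=\eta/16$,
$$\|X-\mathbb EX\|_\nu\le C_\nu(1+\sqrt{\mathbb EX}),\qquad \mathbb Ee^{sX}\le Ce^{s(1+\eta)\mathbb EX}. \tag{15}$$
Also, whp $\zeta^2\le g$ holds simultaneously for any polynomial number (in $K$) of such variables.

We first show that $\mathbb ET^a(0,n)/n$ comes close to $\tau_a$ at a rate independent of the network. The argument is a skeleton count in the spirit of Alexander [20].

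**Lemma 2.** *There is $L_0=L_0(\gamma)$ such that $\mathbb ET^a(0,L)\ge(1-\gamma/4)L$ for all $L\ge L_0$.*

*Proof.* Put $f(n)=\tau_an-\mathbb ET^a(0,n)\ge0$ and $\delta=\gamma/8$. Suppose that $f(L)\ge\delta L$.

Cut a path from $a_0$ to a distant vertex of $a$ into pieces. Each piece ends at the first visit to $a$ more than $L$ levels after its start. A remainder of at most $L$ levels is left over. Consider a piece of $n>L$ levels whose last but one visit to $a$ occurs after $j\le L$ levels. Up to translation, its weight is at most
$$X=T^a(0,j)+w_{a_j}+T^0(a_j,a_n).$$
Monotonicity of $\mathbb ET^a(0,\cdot)$ gives $f(j)\ge f(L)-\tau_a(L-j)$. Using (7) and $f(j)\ge\gamma f(j)$, we obtain
$$\mathbb EX\le\tau_an+2-f(j)-\gamma\tau_a(n-j)\le(\tau_a-\gamma\delta)n+2.$$

Apply (15) with $\eta=\gamma\delta/4$, and put $\tau'=\tau_a-\eta$. Then $\mathbb Ee^{s(X-\tau'n)}\le Ce^{-s\eta n}$. If $L\ge L_0(\gamma)$, the sum of these bounds over $0\le j\le L<n$ is at most $1/2$.

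For fixed cutting points, the variables $X$ of successive pieces are independent. Summing over all cuttings shows that $\mathbb E\exp\{s(T^a(0,n)-\tau'n)\}$ is bounded in $n$. By Jensen's inequality $\tau_a\le\tau'$, a contradiction. So $f(L)<\delta L$, which proves the claim. ∎

A pair of marked vertices is a *gap* if some $T$-geodesic between them has no marked interior vertex. A pair $(a_i,a_j)$ is an *$a$-gap* if some $T^a$-geodesic between them has no interior vertex at $a$. The *length* of a pair is the difference of its levels.

**Lemma 3.** *A given pair of length $n$ is an $a$-gap with probability at most $Ce^{-cn}$. The same bound holds for gaps when $n\ge C\ell$.*

*Proof.* If $(a_0,a_n)$ is an $a$-gap, then $w_{a_0}+T^0(a_0,a_n)\ge T^a(0,n)$. The left side has mean at most $(1-\gamma)n+2$, so the bound follows from Lemma 2 and (14).

If $(p,q)$ is a gap with, say, $p=a_0$, then $w_p+T^0(p,q)\ge T(p,q)\ge T^a(0,n-\ell)$. Extending paths from $q$ back to station $a$ shows that the left side has mean at most $(1-\gamma)(n+\ell)+2$. The same argument applies. ∎

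### 4.2. A single bottleneck

For $i\le j\le l$, put $\Delta=T^a(i,l)-T^a(i,j)-T^a(j,l)\ge0$. If $\Delta>0$, a geodesic has an $a$-gap with end levels $i'<j<l'$, and $\Delta\le T^a(i',l')$. Either this gap is longer than $u/8$, or $\Delta\le T^a(j-\lfloor u/8\rfloor,j+\lfloor u/8\rfloor)$, a variable of mean at most $u/2$. Lemma 3 and (14) give
$$\mathbb P(\Delta>u)\le Ce^{-cu}. \tag{16}$$

Let $X_n=T^a(0,n)$, and let sd denote the standard deviation. By (16), both $|\mathbb EX_{2n}-2\mathbb EX_n|$ and $|\mathrm{sd}\,X_{2n}-\sqrt2\,\mathrm{sd}\,X_n|$ are bounded. Iterating and using Lemma 1, we find
$$|\mathbb EX_n-\tau_an|\le C,\qquad \big|\mathrm{sd}\,X_n-\tau_a\sqrt{D_an}\big|\le C. \tag{17}$$

This also proves the remark after Theorem 2. By (3) and (7), $m_a$ varies by a factor $1+O(1/K)$ across the window, and so does $X_n$. Taking $n=\lfloor\sqrt K\rfloor$ in (17) shows that $D_a$ varies by $o(1)$.

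We now assign the *time* $n/N$ to level $n$ and define
$$W_a^K(u)=\frac{T^a(0,\lfloor uN\rfloor)-\lfloor uN\rfloor}{K},$$
and likewise $W_b^K$.

**Lemma 4.** *On every interval $[0,t]$, the pair $(W_a^K,W_b^K)$ converges in law, in the uniform norm, to independent Brownian motions $(W_a,W_b)$ with drifts $(-h,0)$ and variances $(D_a,D_b)$.*

*Proof.* Divide the levels into stretches of length $M=\lfloor K^{3/2}\rfloor$. Their passage times are independent and identically distributed. By (15) and (17), they have mean $\tau_aM+O(1)$, variance $M(D_a+o(1))$ and fourth central moment $O(M^2)$. The invariance principle for triangular arrays applies to their sums, and $(\tau_a-1)N/K\to-h$.

By (16), the total error made in adding up the stretches is whp $O(g\sqrt K)$. By (14) and (17), an incomplete stretch differs from its length by $O(\sqrt{gM})$, uniformly whp. Both errors are $o(K)$. This proves the convergence of each component.

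Whp there is no $a$-gap longer than $g$ within the levels $[0,tN]$. The geodesics for $W_a^K$ then use only stations $i$ with $\ell(a,i)\le g<\ell/2$. The same holds for $b$, and the two sets of stations are disjoint. So the two processes agree whp with independent processes. ∎

### 4.3. Switching between the bottlenecks

Put $\pi(a)=0$ and $\pi(b)=K_{ab}-K/2$. A path of weight $w$ from $x_i$ to $x'_j$, with $x,x'\in\{a,b\}$, has the *score*
$$\frac{w-(j-i)+\pi(x')-\pi(x)}{K}.$$
Scores add under concatenation, and geodesics maximize them.

A *crossing* is a section of a path between consecutive marked vertices at different stations. A path with $r$ crossings has $r+1$ remaining sections, possibly trivial, which we call *stays*. A stay at $a$ begins and ends at $a$ and avoids $b$, and conversely for a stay at $b$.

The *gain* of a stay at $a$ is the increment of $W_a^K$ over its time interval. The gain of a stay at $b$, or of a crossing, is the increment of $W_b^K$.

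**Lemma 5.** *Fix $t,\varepsilon>0$. Whp the following hold within the levels $[0,tN]$.*

*(i) Every path between marked vertices with $r$ crossings satisfies*
$$\text{score}\le\text{total gain}-r/2+(2r+1)\varepsilon.$$

*(ii) Prescribe the endpoints of all stays and crossings, with crossings of lengths $n_{ab}$ and $n_{ba}$. Then some path through these endpoints satisfies*
$$\text{score}\ge\text{prescribed total gain}-r/2-(2r+1)\varepsilon.$$

*Proof.* By (16), whp the score associated with $T^a(i,j)$ differs from the increment of $W_a^K$ by at most $g/K$, for all $i\le j$. The same holds for $b$. This handles the stays, since a stay at $a$ has weight at most $T^a$, and $T\ge T^a$.

Consider a crossing from $p=a_i$ to $q=b_{i+n}$. The quantity $n-\mathbb ET^0(p,q)-K_{ab}$ is nonnegative, and by (8) it is at least $\gamma n-K$. So it is at least $\delta(\gamma n-K)$, where $\delta=\min(\varepsilon,1)/4$. Also $\mathbb ET^0(p,q)\le n+K/\gamma$. Apply (14) with $\eta=\delta\gamma/2$. Whp, for all such pairs,
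$$w_p+T^0(p,q)\le n-K_{ab}-\delta\gamma n/2+2\delta K.$$

Whp every increment of $KW_b^K$ over $n$ levels has modulus at most $\delta\gamma n/2+\delta K$. For $n\le K^{3/2}$ this follows from the continuity of the limit in Lemma 4, and for larger $n$ from its boundedness. The score of the crossing is therefore at most its gain minus $1/2$ plus $\varepsilon$.

If $n=n_{ab}\le K/\gamma$, then uniformly whp $T^0(p,q)=n-K_{ab}+o(K)$ and the gain is $o(1)$. This gives the lower bound. Crossings from $b$ to $a$ are treated in the same way. Summing over the sections completes the proof. ∎

Let $S_{ij}$ be the score of a geodesic from $a_{iN}$ to $a_{jN}$. Put $Y=W_b-W_a$ and
$$\Phi_t=W_a(t)+\sup\sum_{j}\big[Y(t_j)-Y(s_j)-1\big]. \tag{18}$$
The supremum runs over finite, possibly empty, sequences $0\le s_1\le t_1\le s_2\le\dots\le t$.

**Lemma 6.** *For each fixed $n$, all moments of $S_{0n}$ converge to those of $\Phi_n$.*

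*Proof.* By Lemma 5(i), whp $S_{0n}$ is at most $\varepsilon$ plus the functional (18) of $(W_a^K,W_b^K)$, with the cost $1$ replaced by $1-4\varepsilon$. This functional is jointly continuous in the path and the positive cost at every continuous path. Indeed, uniform continuity bounds the number of profitable intervals, locally uniformly.

By Lemma 5(ii), $S_{0n}$ is at least the maximum over any fixed finite family of strictly increasing sequences in $(0,n)$, up to an error that vanishes in probability. Let $K\to\infty$, then let $\varepsilon\to0$ and let the family increase to a dense set. This proves convergence in law.

Finally, $\mathbb ET(a_0,a_j)\le\tau_aj+2(j+1)\le6j$ for $j\ge1$. So (15) gives
$$\|S_{0n}-\mathbb ES_{0n}\|_\nu\le C_\nu\sqrt n\qquad\text{for all }n. \tag{19}$$
Together with tightness, this bounds every moment for fixed $n$, and the moments converge. ∎

### 4.4. Loss of memory

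We next show that geodesics pass exactly through a common vertex after a time of order one.

**Lemma 7.** *With probability at least $c>0$ for large $K$, there is a vertex that lies on every geodesic from a marked vertex with level in $[0,N/10]$ to a marked vertex with level in $[9N/10,N]$.*

*Proof.* We first force the geodesics onto station $a$. By Lemma 4 and the positivity of $D_a$ and $D_b$, the event
$$\sup_{u\le1}|W_a^K(u)-10u|<0.01,\qquad\sup_{u\le1}|W_b^K(u)|<0.01$$
has probability bounded away from zero. Intersect it with the event of Lemma 5 for $\varepsilon=0.01$. A path with $r$ crossings, whose stays at $a$ have total duration $\alpha$, then has score at most
$$10\alpha+0.03-0.46\,r. \tag{20}$$

Between two vertices of $a$ at times $u<u'$, a score of $10(u'-u)-0.03$ is available. By (20), a geodesic between them has no crossings. It is therefore a $T^a$-geodesic.

Between marked vertices at times $u\le0.1$ and $u'\ge0.9$, one may cross to $a$ at once and leave it at the last moment. This gives a score of at least $10(u'-u)-1.2$. By (20), every geodesic has $\alpha\ge u'-u-0.13$. Hence it visits $a$ before time $1/4$ and after time $3/4$, and it is a $T^a$-geodesic in between.

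It remains to find, whp, a level $j\in[N/4,3N/4]$ that is straddled by no $a$-gap within $[0,N]$. Whp there are no such $a$-gaps longer than $g$. The shorter ones are excluded by the event $B_j$ that
$$w_{a_i}+T^0(a_i,a_l)<T^a(i,j)+w_{a_j}+T^a(j+1,l) \tag{21}$$
for all $i<j<l$ with $l-i\le g$.

By (14) and (17), even with $w_{a_j}$ omitted, (21) fails with probability at most $Ce^{-c(l-i)}$. So there is a constant $n_1$ such that, with probability at least $3/4$, it holds without $w_{a_j}$ whenever $l-i>n_1$. With probability at least $3/4$, the remaining left sides are all below a constant $C_1$.

Both of these events are independent of $w_{a_j}$, and $\mathbb P(w_{a_j}>C_1)\ge e^{-2C_1/\gamma}$. Thus $\mathbb P(B_j)\ge c$. Events $B_j$ more than $2g$ levels apart are independent, and $N/g\to\infty$. So whp one of them occurs. ∎

The intervals of levels $[jN,(j+1)N]$ are called *blocks*. A block is a *cut* if all geodesics between marked vertices that traverse it share a vertex.

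**Lemma 8.** *The probability that none of $n$ consecutive blocks is a cut is at most $Ce^{-c\sqrt n}$.*

*Proof.* A block is a cut if the translated event of Lemma 7 occurs and no gap longer than $N/10$ meets the block. By Lemma 3, for $L\ge N/10$, the probability that a gap longer than $L$ meets a given block is at most $Ce^{-cL}$.

For large $n$, select $r\ge c\sqrt n$ of the blocks, spaced $2r+4$ apart. For each of them require the event of Lemma 7, and that no gap of length in $(N/10,rN]$ meets it. These $r$ events involve disjoint sets of levels, and each has probability at least $c$. They all fail with probability at most $(1-c)^r$. A gap longer than $rN$ meets a selected block with probability at most $Cre^{-crN}$. ∎

### 4.5. Exchange of limits

Set $S_{ij}=0$ for $j\le i$, and for $i<j$ define
$$R_{ij}=S_{ij}-S_{i+1,j}-S_{i,j-1}+S_{i+1,j-1}.$$
Then $S_{0n}=\sum_{0\le i<j\le n}R_{ij}$.

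If there is a cut between the times $i+1$ and $j-1$, the four geodesics share a vertex and $R_{ij}=0$. For $j-i$ above a constant, this has probability at least $1/2$. The bound (19) on the fluctuations of $R_{ij}$ then also bounds its mean, so $\|R_{ij}\|_\nu\le C_\nu\sqrt{j-i}$. For the remaining values of $j-i$, the same bound follows from Lemma 6. Hölder's inequality and Lemma 8 now give
$$\|R_{ij}\|_k\le\|R_{ij}\|_{2k}\,\mathbb P(R_{ij}\ne0)^{1/(2k)}\le C_ke^{-c'\sqrt{j-i}}, \tag{22}$$
where $c'>0$ depends on $k$ but not on $K$.

Expand $\kappa_k(S_{0n})$ into joint cumulants of the $R_{ij}$. By independence, a term vanishes unless its $k$ intervals $[i,j]$ have a connected union. Every term is bounded by $C_k$ times the product of the norms (22).

Fix the lengths of the intervals, with sum $L$. Up to translation there are at most $(L+1)^k$ connected arrangements. For each of them, the number of translates inside $[0,n]$ differs from $n$ by at most $L$. By (22), these errors are summable over the lengths. Lemma 1 identifies the coefficient of $n$, and we obtain
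$$\Big|\frac{\kappa_k(S_{0n})}{n}-\frac{N}{K^k}\big(\psi^{(k)}(0)-\delta_{k1}\big)\Big|\le\frac{C_k}{n},$$
uniformly in $K$.

Let $K\to\infty$ using Lemma 6, and then let $n\to\infty$. The function $\psi_K(s)=K^2[\psi(s/K)-s/K]$ thus satisfies
$$\lim_{K\to\infty}\psi_K^{(k)}(0)=\lim_{n\to\infty}\frac{\kappa_k(\Phi_n)}{n}. \tag{23}$$

### 4.6. The limiting eigenvalue

The supremum in (18) is the upward truncated variation of $Y$ [21]. It is a boundary local time of doubly reflected Brownian motion, whose large deviations were studied in [22]. We need it jointly with $W_a$.

Let $Z=Y+V-U$ be the reflection of $Y$ in $[0,1]$, started at $0$. Here $V$ increases only when $Z=0$, and $U$ only when $Z=1$. For $s\le t$,
$$Y(t)-Y(s)-1\le U(t)-U(s).$$
Equality holds if $Z(s)=0$, $Z(t)=1$ and $Z>0$ in between. Finitely many disjoint intervals of this kind carry the entire increase of $U$ up to a given time. Hence $\Phi_t=W_a(t)+U(t)$.

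By Itô's formula, $e^{-\xi\Phi_t-\Omega t}f(Z_t)$ is a martingale if
$$\frac\sigma2f''+(h+D_a\xi)f'+\Big(h\xi+\frac{D_a\xi^2}2\Big)f=\Omega f,\qquad f'(0)=0,\qquad f'(1)=-\xi f(1).$$
Put $A=(h+D_a\xi)/\sigma$ and
$$f(z)=e^{-Az}\Big[\cosh(z\sqrt y)+A\,\frac{\sinh(z\sqrt y)}{\sqrt y}\Big].$$
The condition at $0$ holds. The condition at $1$ reads $y+\xi G(y)=A(A-\xi)$, which is (10). The differential equation gives
$$\Omega=h\xi+\frac{D_a\xi^2}{2}+\frac\sigma2(y-A^2),$$
which reduces to (11).

Itô's formula for $Z^2$ shows that $U(1)$ has all exponential moments, uniformly in the starting point. The operator $f\mapsto\mathbb E_z[e^{-\xi(W_a(1)+U(1))}f(Z_1)]$ on bounded functions is therefore analytic in $\xi$. At $\xi=0$ it satisfies Doeblin's condition, so $1$ is a simple, isolated and dominant eigenvalue. Its analytic continuation is $e^{\Omega(\xi)}$. As in Lemma 1, it follows that $\kappa_k(\Phi_n)/n\to(-1)^k\Omega^{(k)}(0)$.

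By (23), the Taylor coefficients of $\psi_K(s)$ converge to those of $\Omega(-s)$. Finally put $\omega_K(\xi)=K^2[\omega(\xi/K)-\xi/K]$. Equation (1) becomes
$$\omega_K(\xi)=\psi_K\big(-\xi-\omega_K(\xi)/K\big).$$
By induction on the order, the Taylor coefficients of $\omega_K$ converge to those of $\Omega$. Since $\omega_K^{(k)}(0)=K^{2-k}(c_k-\delta_{k1})$, Theorem 2 is proved. ∎

## 5. Conclusions

Near the transition between two distant bottlenecks satisfying (7), an exponential fork–join network acts as a single heavily loaded queue, at every order of the counting statistics. Its topology and rates enter only through the flows and Fano factors of the two phases and through the effective waiting space.

This supports the proposal of [10] to infer the waiting space from departures alone. For example, if the two phases have equal Fano factors, then at balance
$$K\sim-20\,\frac{c_3}{c_2},\qquad \frac{c_2c_4}{c_3^2}\to\frac{80}{21}.$$
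The second relation contains no parameter of the network.

The proofs use single exponential servers and the longest-path representation. They do not cover state-dependent rates, such as discouragement or multiple servers, or backward jumps. Transitions into a maximal-current phase, where (7) fails, are also outside Theorem 2.

## Appendix. Coefficients of the scaling function

We have $G(y)=1+y/3-y^2/45+2y^3/945+O(y^4)$. At $h=0$, equation (10) reads $y+\xi G(y)=-P\xi^2$, and gives
$$y=-\xi+\Big(\frac13-P\Big)\xi^2-\Big(\frac4{45}-\frac P3\Big)\xi^3+O(\xi^4),$$
$$G(y)=1-\frac\xi3+\Big(\frac4{45}-\frac P3\Big)\xi^2-\Big(\frac{16}{945}-\frac P{15}\Big)\xi^3+O(\xi^4).$$
Inserting this into (11) yields (12). For general $h$, the formula for $F_2$ follows from $y'(0)=-G(y(0))+h(D_a-D_b)/\sigma^2$.

For (13), put $z=\sqrt y$ and $z_0=(h-D_b\xi)/\sigma$. Equation (10) becomes
$$(z+A)(z-z_0)=-\xi z(\coth z-1).$$
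As $h\to\infty$, Rouché's theorem gives $z=z_0+O(e^{-2h/\sigma})$, uniformly for $|\xi|\le1$. Hence
$$\Omega(\xi)=\frac{D_b\xi^2}{2}-\xi h\,e^{-2z_0}\big[1+O(1/h)\big],$$
and Cauchy's formula gives (13).

## References

[1] B. Derrida, M. R. Evans and K. Mallick, Exact diffusion constant of a one-dimensional asymmetric exclusion model with open boundaries, *J. Stat. Phys.* **79** (1995) 833.

[2] A. Lazarescu and K. Mallick, An exact formula for the statistics of the current in the TASEP with open boundaries, *J. Phys. A* **44** (2011) 315001.

[3] M. Gorissen, A. Lazarescu, K. Mallick and C. Vanderzande, Exact current statistics of the asymmetric simple exclusion process with open boundaries, *Phys. Rev. Lett.* **109** (2012) 170601.

[4] A. Lazarescu, The physicist's companion to current fluctuations: one-dimensional bulk-driven lattice gases, *J. Phys. A* **48** (2015) 503001.

[5] A. B. Kolomeisky, G. M. Schütz, E. B. Kolomeisky and J. P. Straley, Phase diagram of one-dimensional driven lattice gases with open boundaries, *J. Phys. A* **31** (1998) 6911.

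[6] Y. Nazarathy and G. Weiss, The asymptotic variance rate of the output process of finite capacity birth-death queues, *Queueing Syst.* **59** (2008) 135.

[7] Y. Nazarathy, The variance of departure processes: puzzling behavior and open problems, *Queueing Syst.* **68** (2011) 385.

[8] A. Al Hanbali, M. Mandjes, Y. Nazarathy and W. Whitt, The asymptotic variance of departures in critically loaded queues, *Adv. Appl. Probab.* **43** (2011) 243.

[9] D. J. Daley, J. S. H. van Leeuwaarden and Y. Nazarathy, BRAVO for many-server QED systems with finite buffers, *Adv. Appl. Probab.* **47** (2015) 231.

[10] M. Bruderer, Phase transitions and departure statistics of critically loaded queues: oscillating cumulants and generalized BRAVO, arXiv:2405.12746.

[11] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity* (Wiley, 1992).

[12] J. Krug and L.-H. Tang, Disorder-induced unbinding in confined geometries, *Phys. Rev. E* **50** (1994) 104.

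[13] D. Elboim and D. Schmid, Mixing times and cutoff for the TASEP in the high and low density phase, arXiv:2208.08306.

[14] A. Dechant and S. Sasa, Fluctuation–response inequality out of equilibrium, *Proc. Natl. Acad. Sci. USA* **117** (2020) 6430.

[15] C. Houdré and A. Kagan, Variance inequalities for functions of Gaussian variables, *J. Theor. Probab.* **8** (1995) 23.

[16] W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.

[17] G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, *Ann. Probab.* **46** (2018) 1441.

[18] B. Derrida, M. R. Evans, V. Hakim and V. Pasquier, Exact solution of a 1D asymmetric exclusion model using a matrix formulation, *J. Phys. A* **26** (1993) 1493.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

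[20] K. S. Alexander, A note on some rates of convergence in first-passage percolation, *Ann. Appl. Probab.* **3** (1993) 81.

[21] R. M. Łochowski and P. Miłoś, On truncated variation, upward truncated variation and downward truncated variation for diffusions, *Stoch. Process. Appl.* **123** (2013) 446.

[22] M. Forde, R. Kumar and H. Zhang, Large deviations for the boundary local time of doubly reflected Brownian motion, *Stat. Probab. Lett.* **96** (2015) 262.
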